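\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\nt}{\tilde{n}}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip in Arbitrary Networks under Jamming Attacks: A Tight Bound on the Damage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that sends fresh versions of a file to $n$ nodes, which gossip over an arbitrary undirected graph. Each node divides a common Poisson update rate evenly among its neighbors, and $\nt$ jammers permanently cut $\nt$ links. We determine the largest increase in average \emph{version age} that the jammers can cause, over all topologies and all placements. For $1\le\nt<n$, in units of the ratio of the version rate to the update rate, it is
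\[
\Theta\left(\nt+\sqrt{\frac{n}{\log(2+\sqrt n/\nt)}}\right),
\]
and it never exceeds $\nt+O(\sqrt n)$. Thus every network with age $\Delta=\Omega(\sqrt n)$ withstands $O(\Delta)$ jammers, as the ring does. Fresher networks can be fragile: one jammer can raise the age of a planar network from $O(\log^2 n)$ to order $\sqrt{n/\log n}$. We also give an explicit formula for the age of any network with at most $n$ jammers, accurate to an additive $O(\sqrt n)$, and a polynomial-time algorithm that finds the most harmful placement up to a constant factor and an additive $O(\sqrt n)$.
\end{abstract}

\section{Introduction}

We study how much staleness link jamming can create in a gossip network of arbitrary shape. A source obtains new versions of a file at rate $\lambda_s$ and updates each of $n$ nodes at rate $\frac{\lambda}{n}$. Each node gossips at total rate $\lambda$, divided evenly among its neighbors. Kaswan and Ulukus \cite{ring} showed that a ring, whose version age has order $\sqrt n$, keeps this order against $O(\sqrt n)$ jammers, and that its age is proportional to the number of jammers beyond that point. This suggests three questions. Does every network withstand as many jammers as its age? How much damage is possible in the most vulnerable network? In a given network, where should the jammers go?

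Gossip was introduced for maintaining replicated databases \cite{demers}. Its classical analysis concerns the time to spread one rumor, both in general graphs \cite{feige} and after adversarial link deletions \cite{daknama}. When the data keeps changing, a more relevant measure is the number of versions by which a node lags behind the source. Yates \cite{yates} derived a recursion for this version age. Its scaling is known for complete graphs \cite{yates}, rings \cite{buyukates}, grids \cite{grid,mm}, and certain random and bipartite graphs \cite{maranzatto}; see the survey \cite{survey}. Maranzatto and Michelen \cite{mm} identified the age with a first passage time, and determined it in general graphs up to factors that depend on the maximum degree.

The closest works on jamming are \cite{ring} and its extension \cite{robust}, which also analyzes a greedy attack on the fully connected network. Both rely on the symmetry of the topology. In an irregular graph, the two directions of a link may have very different rates, so that an undirected link acts almost as a one-way channel. A single link can then matter to a large part of the network.

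In this paper, we treat all topologies, with jammers whose positions are fixed in time. Measure ages in units of $\frac{\lambda_s}{\lambda}$, and let $\Gamma(n,\nt)$ be the largest increase in average age that $\nt$ jammers can cause in an $n$-node network. Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is that, uniformly in $1\le\nt<n$,
\begin{align}\label{eq:main}
\Gamma(n,\nt)=\Theta\left(\nt+\sqrt{\frac{n}{\log(2+\sqrt n/\nt)}}\right),
\end{align}
and $\Gamma(n,\nt)=\nt+O(\sqrt n)$. For $\nt=cn^\alpha$, the largest damage is therefore $\Theta(\sqrt{n/\log n})$ when $\alpha<\frac12$, and $(1+o(1))\nt$ when $\alpha>\frac12$.

To prove this, we first show that, for $\nt\le n$, the average age equals an explicit sum over bottlenecks, up to an additive $O(\sqrt n)$ (Theorem~\ref{thm:formula}). We then show that stale paths from a jammed link can reach only a limited number of nodes (Theorem~\ref{thm:reach}). Reaching many nodes requires many branchings, and each side branch supplies fresh versions. This is the origin of the logarithm in (\ref{eq:main}). The bottleneck formula also leads to a polynomial-time placement of the jammers, for any graph and any budget, that is optimal up to a constant factor and an additive $O(\sqrt n)$ (Theorem~\ref{thm:alg}).

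\section{System Model and Preliminaries}

The nodes form a simple undirected graph $G=(V,E)$ with $|V|=n$ and no isolated nodes. We write $d_v$ for the degree of $v$ in $G$, and $\vol(S)=\sum_{v\in S}d_v$. The source, denoted $0$, obtains versions at rate $\lambda_s$ and updates each node at rate $\lambda/n$. Node $u$ updates each of its neighbors at rate $\lambda/d_u$. These are independent Poisson processes, and a receiver keeps the fresher version.

The jammers cut a fixed set $F\subseteq E$, $|F|\le\nt$, in both directions. As in \cite{ring}, packets sent over $F$ are lost and rates are not reassigned. Links outside $F$ are \emph{surviving}. Once $F$ is fixed, paths and neighbors refer to $G-F$, while degrees always refer to $G$.

Let $\Delta_S$ be the limiting expectation of the smallest version lag in $S\subseteq V$, and let $\Delta(F)=\frac1n\sum_x\Delta_x$. Then $\Gamma(n,\nt)$ is the maximum of $\Delta(F)-\Delta(\emptyset)$ over $G$ and $F$. All ages are proportional to $\lambda_s/\lambda$, so we set $\lambda_s=\lambda=1$. Implied constants are absolute, and $\log$ has base two.

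Let $r_u(S)$ be the number of surviving links from $u$ to $S$, divided by $d_u$. The total rate into $S$ is $r(S)=\frac{|S|}{n}+\sum_{u\notin S}r_u(S)$. By \cite[Thm.~1]{yates},
\begin{align}
r(S)\Delta_S=1+\sum_{u\notin S}r_u(S)\Delta_{S\cup\{u\}}.
\end{align}
Hence $\Delta_S$ is the mean lifetime of a \emph{backward process} which, in state $S$, adds $u$ at rate $r_u(S)$ and terminates at rate $|S|/n$.

We also use the equivalent first passage description of \cite{mm}. Each surviving link gives two arcs. Give the arc $u\to v$ an exponential length of rate $1/d_u$, and each arc $0\to v$ one of rate $1/n$, all independently. Let $T(X,S)$ be the length of the shortest directed path from $X$ to $S$, and let $\rho(X,S)=\mathbb E\,T(X,S)$. By memorylessness, $\{y:T(y,S)\le t\}$ evolves as the backward process, and $\Delta_S=\rho(0,S)$. Note that $\rho(x,S)\le\rho(x,y)+\rho(y,S)$, and that $\rho(u,v)\le d_u$ for neighbors $u,v$.

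For $x\in S$, any set $Z\ni0$ (with $\Delta_0=0$), and any nonempty $A\subseteq V$, we have
\begin{align}
\Delta_x&\ge\Delta_S\ge 1/r(S),\label{eq:cut}\\
\Delta_S&\le\rho(Z,S)+\max_{z\in Z}\Delta_z,\label{eq:stop}\\
|A|\,\Delta_z&\le n+\sum_{y\in A}\rho(y,z).\label{eq:pool}
\end{align}
Here (\ref{eq:cut}) follows from monotonicity and the first holding time. For (\ref{eq:stop}), stop the backward process when it meets $Z$. For (\ref{eq:pool}), use the shortest source arc into $A$, whose head is uniform in $A$ and independent of the inter-node arcs.

For $\theta>0$, a \emph{$\theta$-island} is a component of the subgraph of $G-F$ induced by the nodes of degree at most $\theta$. For $x,y$ in the same $\theta$-island, let $\ell(x,y)$ be the least volume of a path between them inside it, counting both ends. This function is symmetric, obeys the triangle inequality, and is at least $\rho(x,y)$. Put $B(x,R)=\{y:\ell(x,y)\le R\}$. The next lemma adapts the degree-sum argument for shortest paths in \cite{feige}.

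\begin{lemma}\label{lem:growth}
If $B=B(x,R)$ is not the whole $\theta$-island of $x$, then at least $R-2\theta-3|B|$ link ends in $B$ belong to links that are jammed or lead to nodes of degree above $\theta$.
\end{lemma}

\begin{Proof}
Assume $R>2\theta$. Inside the $\theta$-island, take a path with the fewest hops from $x$ to some node outside $B$. Let $A$ be its longest initial segment of volume at most $R-\theta$, so that $\vol(A)>R-2\theta$. Every neighbor of $A$ in the $\theta$-island lies in $B$. It is adjacent to at most three nodes of $A$, since otherwise the path could be shortened. Thus at most $3|B|$ of the link ends in $A$ belong to surviving links inside the $\theta$-island.
\end{Proof}

\section{Version Age in a Jammed Network}

Set $\theta=6\sqrt n$. A \emph{hub} is a node of degree above $\theta$, and an \emph{island} is a $\theta$-island for this $\theta$. Define
\begin{align}
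W(F)=\sum_{\text{islands }S}\frac{|S|}{n\,r(S)}.
\end{align}
Each term lies in $(0,1]$. We show that $W(F)$ approximates $\Delta(F)$, because hubs are fresh unless they are heavily jammed.

Repeatedly declare \emph{dead} any hub $v$ with fewer than $d_v/3$ surviving links to nodes that are not yet dead. Let $D$ be the final set of dead hubs, and call the other hubs \emph{live}. Charging each surviving link that touches $D$ to its first endpoint to die shows that there are at most $\vol(D)/3$ such links. Hence $\vol(D)\le2\nt+\frac23\vol(D)$, that is,
\begin{align}\label{eq:dead}
\vol(D)\le6\nt.
\end{align}
In particular, all hubs are live if $\nt\le\sqrt n$.

\begin{lemma}\label{lem:hub}
A live hub $z$ has $\Delta_z=O(n^{2/3}d_z^{-1/3})=O(\sqrt n)$.
\end{lemma}

\begin{Proof}
Let $s=(nd_z/6)^{1/3}$, so that $\theta<6s<d_z$. Run the backward process from $z$. In state $S$, let $w\ge d_z$ be the total degree of the live hubs in $S$ of degree above $6s$. The function $\psi(w)=\frac nw+\ln\frac{n^2}{w}$ satisfies, for $d\le n$,
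\begin{align}
\psi(w)-\psi(w+d)\ge\frac{nd}{w(w+d)}+\frac{d}{w+d}\ge\frac dw.
\end{align}
Consider the potential $\varphi(S)=\frac{6s}{d_z}(s+1-|S|)+\psi(w)$. No transition increases it, and it stays nonnegative up to the moment when $|S|\ge s$.

While $|S|<s$, each hub $v$ counted in $w$ has at least $d_v/3-s\ge d_v/6$ surviving links to nodes outside $S$ that are not dead. This gives at least $w/6$ links, each of which adds its outer end $u$ at rate $1/d_u$. If $d_u\le6s$, adding $u$ lowers $\varphi$ by $6s/d_z\ge d_u/w$. Otherwise $u$ increases $w$ by $d_u$, and again $\varphi$ drops by at least $d_u/w$. So $\varphi$ decreases at mean rate at least $1/6$.

The mean time until termination or $|S|\ge s$ is therefore at most $6\varphi(\{z\})$. The mean remaining lifetime is at most $n/s$. Thus $\Delta_z=O(s^2/d_z+n/d_z+\log n+n/s)$, which gives the claim.
\end{Proof}

Let $\iota$ be the largest size of a set of volume at most $\nt$. The jammers can isolate $\iota$ nodes, which makes $\Delta(F)\ge\iota$.

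\begin{theorem}\label{thm:formula}
For every $G$ and every $F$ with $|F|\le\nt$,
\begin{align}\label{eq:formula}
0\le\Delta(F)-W(F)\le O\Big(\sqrt n+\min\Big\{\frac{\nt}{\sqrt n},\iota\Big\}\Big).
\end{align}
If $\nt\le\sqrt n$, then every hub has age $O(\sqrt n)$, and every node $x$ of an island $S$ has $\Delta_x=1/r(S)+O(\sqrt n)$.
\end{theorem}

\begin{Proof}
The lower bounds follow from (\ref{eq:cut}). For the upper bounds, call an arc \emph{fresh} if its tail is the source or a live hub. A fresh arc has rate at least $1/n$. For a non-hub $x$, let $R_x>0$ be the least $R$ such that $B(x,R)$ is the whole island or is entered by at least $\sqrt n$ fresh arcs. For a non-hub $v$, let $j_v$ count its links that are jammed or lead to $D$. By (\ref{eq:dead}), $J=\sum_vj_v\le8\nt$.

We first bound the radii. A ball around $x$ of radius below $R_x$ is entered by fewer than $\sqrt n$ fresh arcs, including one source arc for each of its nodes. Lemma~\ref{lem:growth} therefore gives
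\begin{align}\label{eq:radius}
\sum_{v\in B(x,R_x/3)}j_v\ge\frac{R_x}{3}-15\sqrt n.
\end{align}
A fixed $v$ lies in $B(x,R_x/3)$ for fewer than $\sqrt n$ nodes $x$. Indeed, if $x^*$ has the largest $R_x$ among them, they all lie in $B(x^*,2R_{x^*}/3)$. Summing (\ref{eq:radius}) over $x$ yields
\begin{align}\label{eq:radii}
\sum_xR_x\le45n\sqrt n+3J\sqrt n.
\end{align}

Suppose that at least $\sqrt n$ fresh arcs enter $B(x,R_x)$. Take the shortest of them and continue to $x$ along a path of least volume. By (\ref{eq:stop}) and Lemma~\ref{lem:hub}, $\Delta_x\le R_x+O(\sqrt n)$. Otherwise $B(x,R_x)$ is the island $S$ of $x$. The same argument, applied to all arcs entering $S$, gives
\begin{align}\label{eq:node}
\Delta_x\le R_x+\frac1{r(S)}+\Delta_{z(x)},
\end{align}
where $z(x)$ is the stalest hub adjacent to $S$, or the source if there is none. The last term is $O(\sqrt n)$ unless $z(x)$ is dead.

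For a dead hub $z$, let $A$ be the set of nodes $x$ with $z(x)=z$. Each has $\rho(x,z)\le R_x$, so (\ref{eq:pool}) gives $|A|\Delta_z\le n+\sum_{x\in A}R_x$. Dead hubs themselves have age at most $n$. Adding all contributions and using (\ref{eq:radii}), we obtain
\begin{align}
\Delta(F)\le W(F)+O\big(\sqrt n+J/\sqrt n+|D|\big).
\end{align}

Both $J/\sqrt n$ and $|D|$ are $O(\nt/\sqrt n)$. They are also $O(\iota+1)$. Any $\iota+1$ nodes have volume above $\nt$, so $|D|<6(\iota+1)$ by (\ref{eq:dead}). If the non-hubs have total volume at most $\nt$, then $J\le\theta\iota$. Otherwise $\iota\ge\lfloor\nt/\theta\rfloor$, and $J\le8\theta(\iota+1)$. This proves (\ref{eq:formula}).

Finally, if $\nt\le\sqrt n$, then $D=\emptyset$, and (\ref{eq:radius}) gives $R_x=O(\sqrt n)$ for each $x$. The bounds on $\Delta_x$ above prove the last assertion.
\end{Proof}

In a network without hubs, $W(F)$ is the number of components of $G-F$. For example, every placement of $\nt$ jammers on a ring gives age $\nt+O(\sqrt n)$.

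Theorem~\ref{thm:formula} is also informative without jammers. Let $\kappa_x=\min_{S\ni x}r(S)$ be the maximum flow from the source to $x$, with rates as capacities. Together with (\ref{eq:cut}), the theorem shows that $\Delta_x=1/\kappa_x+O(\sqrt n)$ at every node of every unjammed network.

\section{Bounds on the Reach of a Jammer}

We now work below the scale $\sqrt n$. Throughout this section, $n$ is sufficiently large and $m$ satisfies
\begin{align}\label{eq:range}
\sqrt{n/\log n}\le m\le\sqrt n,\qquad\nt\le m/4.
\end{align}
Put $h=n/m^2$, $b=n^{0.02}$ and $K=1036$. We make no attempt to optimize constants.

A node $v$ is \emph{light} if $d_v\le m$, \emph{medium} if $m<d_v\le n^{0.51}$, and \emph{giant} otherwise. By Lemma~\ref{lem:hub}, giants have age at most $m$. Let $Z$ consist of the source and the giants. An \emph{inlet} is an arc from $Z$ to a non-giant node, and has rate at least $1/n$. By (\ref{eq:stop}), every set $Y$ satisfies
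\begin{align}\label{eq:giant}
\Delta_Y\le\rho(Z,Y)+m.
\end{align}
In this section, balls are taken in $m$-islands.

\subsection{Routes and Centers}

We use the standard sprinkling device from percolation. Write each arc length as the minimum of four independent copies, each with a quarter of the rate. A copy numbered $1$, $2$ or $3$ is \emph{open} if its length is at most $m$. A copy of an inlet is open with probability at least $\frac{m}{8n}$. A copy of an arc leaving a non-giant node $u$ is open with probability at least $\frac18\min\{1,m/d_u\}\ge1/b$. We will repeatedly use that among $N$ independent trials, each with success probability at least $p$, one succeeds with probability at least $\frac12\min\{1,Np\}$.

A \emph{route} is a chain of consecutive steps. At most three of the steps are open copies of arcs. The others are \emph{jumps}, and a jump from $x$ to $y$ is charged $\rho(x,y)$.

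\begin{lemma}\label{lem:route}
(a) If, with probability at least $\frac12$, there is a route from $X$ to $Y$ of charge at most $am$, then $\rho(X,Y)\le(12+32a)m$.

(b) For all nonempty $S,Y\subseteq V$, we have $\Delta_S\le2\Delta_Y+2\max_{y\in Y}\rho(y,S)$.
\end{lemma}

\begin{Proof}
(a) Choose the route using copies $1$--$3$, and realize its jumps by shortest paths in copy $4$. Their total mean length is at most $4am$. By Markov's inequality, $T(X,Y)\le(3+8a)m$ with probability at least $\frac14$. The set $\{y:T(y,Y)\le t\}$ is Markov and always contains $Y$. Hence it has the same chance of meeting $X$ in each further interval of this length, which gives the bound.

(b) Use two copies of half the rate. Reach $Y$ from the source in the first copy, and continue from the node reached to $S$ in the second.
\end{Proof}

Next, we group the nodes around centers. Scan the medium nodes in order of nonincreasing degree. If $z$ has at least $b^2$ common non-giant neighbors with an existing center, let $c(z)$ be such a center. Otherwise make $z$ a \emph{medium center}, with $c(z)=z$. Lemma~\ref{lem:route}(a), applied to the two-arc paths through the common neighbors, gives
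\begin{align}\label{eq:center}
\rho(z,c(z)),\ \rho(c(z),z)\le12m,\qquad d_{c(z)}\ge d_z.
\end{align}
A surviving link $uc$ at a medium center $c$ is \emph{good} if $u$ is a giant or $\rho(u,c)\le Km$. The center $c$ is \emph{rich} if $d_c\le2n/m$ and it has at least $d_c/2$ good links.

A light node $x$ is \emph{rich} if $B(x,4m)$ has at least $m/3$ inlets. The \emph{light centers} are a maximal family of rich light nodes for which these balls are disjoint. Every rich light node $x$ has a light center $c(x)$ with $\ell(x,c(x))\le8m$.

A \emph{pocket} is an $m$-island that equals $B(x,4m)$ for one of its nodes $x$. Suppose that a light node $x$ is neither rich nor in a pocket. Lemma~\ref{lem:growth} then shows that the number of surviving links from $B(x,4m)$ to medium nodes is at least
\begin{align}\label{eq:poor}
2m-3\cdot\frac m3-2\nt\ge\frac m2.
\end{align}

\subsection{Stale Sets}

A set $Y$ is \emph{stale} if $\Delta_Y>10^5m$. Nonempty subsets of stale sets are stale. A set $Y$ \emph{sees} a light center $c$ if $B(c,4m)\subseteq Y$. It sees a medium center $c$ if some medium node $z$ with $c(z)=c$ has a neighbor in $Y$.

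\begin{lemma}\label{lem:stale}
Let $Y$ be stale.

(a) $Y$ contains no giant and has at most $n/m$ inlets. In particular, $|Y|\le n/m$.

(b) $Y$ sees fewer than $b^3$ medium centers.

(c) $Y$ sees at most $515h$ rich centers.

(d) Suppose that $\rho(y,y')\le8m$ for all $y,y'\in Y$. Then all but at most $b^4$ of the surviving links from $Y$ to medium nodes end at nodes $u$ with $\rho(u,y),\rho(y,u)\le Km$ for all $y\in Y$.
\end{lemma}

\begin{Proof}
Part (a) follows from (\ref{eq:giant}) by taking the shortest inlet.

For (b) and (c), fix a family of at most $\lceil b^3\rceil$ medium centers seen by $Y$. For each center $c$ in it, choose an arc $z_c\to y_c$ with $c(z_c)=c$ and $y_c\in Y$. Call a surviving link $uc$ \emph{private} if $u$ is a giant or is adjacent to no other center of the family. Distinct centers have fewer than $b^2$ common non-giant neighbors. So at most $\lceil b^3\rceil b^2\le m/4$ surviving links at $c$ are not private.

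(b) Suppose that the family has $\lceil b^3\rceil$ members. Each has at least $m/2$ private links. A private link $uc$ offers a way from $Z$ to $c$: the inlet $u\to c$ if $u$ is a giant, and $0\to u\to c$ otherwise. Use copy $1$ for inlets and copy $2$ for the second arcs. Each way is open with probability at least $\frac{m}{8nb}$, so one of them is open with probability at least $\frac1{32hb}$.

Continue with a jump to $z_c$ and copy $3$ of $z_c\to y_c$. Thus $c$ supplies a route from $Z$ to $Y$ with probability at least $\frac{1}{32hb^2}\ge b^{-3}$. By privacy, different centers use disjoint sets of copies, so these events are independent. Lemma~\ref{lem:route}(a) and (\ref{eq:giant}) give $\Delta_Y\le397m$, a contradiction.

(c) By (b), we may take the family to be all rich medium centers seen by $Y$. Each such $c$ has at least $d_c/4$ private good links. Each of these offers either an inlet $u\to c$, or an inlet $0\to u$ followed by a jump to $c$. Since $d_c\le2n/m$, one of these inlets is open in copy $1$ with probability at least $\frac{d_cm}{64n}$. By (\ref{eq:center}), copy $3$ of $z_c\to y_c$ is open with probability at least $\frac{m}{8d_c}$.

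The degree cancels in the product. Each center independently supplies a route of charge at most $(K+12)m$ with probability at least $\frac1{512h}$. If there were $512h$ or more centers, Lemma~\ref{lem:route}(a) and (\ref{eq:giant}) would give $\Delta_Y<10^5m$. Finally, the light centers seen by $Y$ have disjoint balls in $Y$ with at least $m/3$ inlets each. By (a), there are at most $3h$ of them.

(d) Group the links by the center of their medium end $u$. By (b), the groups with fewer than $b$ links contain at most $b^4$ links in total. In any other group, with probability at least $\frac12$, some link has an open arc $u'\to y'$ into $Y$. Jump from $u$ to $u'$ through their common center, use this arc, and jump from $y'$ to $y$. The charge is at most $32m$, so $\rho(u,y)\le Km$ by Lemma~\ref{lem:route}(a). The reverse direction is identical.
\end{Proof}

\subsection{Counting the Endpoints of Stale Paths}

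\begin{theorem}\label{thm:reach}
Assume (\ref{eq:range}), with $n$ sufficiently large, and fix a node $v$. At most $\frac nm2^{1030h}$ nodes are joined to $v$ by a path whose node set $P$ has $\Delta_P>3\cdot10^5m$.
\end{theorem}

\begin{Proof}
For a node $c$, put $Y_c=\{y\in V:\rho(y,c)\le2Km\}$. Form a directed graph on $v$ and the rich centers, with an arrow $c\to c'$ whenever $Y_c$ sees the rich center $c'$. This graph does not depend on the path. We will map each path to a walk in it that has few out-neighbors.

Let $P$ be a path as in the statement, and let $Y=\{y\in V:\rho(y,P)\le4Km\}$. By Lemma~\ref{lem:route}(b), $Y$ is stale.

We first assign to each $x\in P$ outside the pockets a rich center $c$ with
\begin{align}\label{eq:near}
\rho(x,c),\ \rho(c,x)\le(K+12)m.
\end{align}
If $x$ is medium or is a rich light node, take $c=c(x)$. Otherwise apply Lemma~\ref{lem:stale}(d) to $B(x,4m)\subseteq Y$. By (\ref{eq:poor}), this ball has a medium neighbor $u$ with $\rho(u,x),\rho(x,u)\le Km$, and we take $c=c(u)$.

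We must check that a medium center $c$ obtained in this way is rich. Apply Lemma~\ref{lem:stale}(d) to $\{c\}\subseteq Y$. Surviving links to light nodes and to giants are always good. So at most $\nt+b^4\le d_c/2$ links at $c$ fail to be good. Each good link $uc$ yields a different inlet of $Y$, namely $u\to c$ if $u$ is a giant and $0\to u$ otherwise. Lemma~\ref{lem:stale}(a) gives $d_c\le2n/m$, as required.

Put $x_0=c_0=v$. Let $x_1,\ldots,x_k$ be the later nodes of $P$ outside the pockets, in order, and let $c_1,\ldots,c_k$ be their assigned centers. The nodes strictly between $x_{i-1}$ and $x_i$ lie in a single pocket. Hence the predecessor $y$ of $x_i$ on $P$ has $\rho(y,x_{i-1})\le8m$, and $\rho(y,c_{i-1})\le(K+20)m$.

If $x_i$ is medium, this shows that $Y_{c_{i-1}}$ sees $c_i$. If $x_i$ is light, then $\rho(x_i,y)\le m$, so $B(x_i,12m)\subseteq Y_{c_{i-1}}$. This ball sees $c_i$, by the choice of $c_i$. Thus $c_0\to c_1\to\cdots\to c_k$ is a walk. The same pocket argument puts the last node of $P$ in $Y_{c_k}$.

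By (\ref{eq:near}), every $Y_{c_i}$ is contained in $Y$. Lemma~\ref{lem:stale} now shows that $|Y_{c_k}|\le n/m$, and that the members of $U=\{c_0,\ldots,c_k\}$ have at most $q=\lfloor515h\rfloor$ out-neighbors in total.

We count the possible sets $U$ by the usual branching argument for connected sets with few neighbors; compare \cite{fomin}. Start from $v$. Repeatedly examine the first unexamined out-neighbor of the known part of $U$, in a fixed order, and record whether it belongs to $U$. This determines $U$ within $q$ binary decisions. So there are at most $2^q$ possible sets $U$, and at most $(q+1)2^q\le4^q$ possible nodes $c_k$. Each accounts for at most $n/m$ endpoints.
\end{Proof}

\section{Jammer Positioning in an Arbitrary Network}

By Theorem~\ref{thm:formula}, harmful placements either isolate many nodes or make $W(F)$ large. Without hubs, maximizing $W$ means creating many components within a budget, a problem studied in \cite{engelberg}. With hubs, the jammers must also balance the size of each island against the rate at which hubs feed it.

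Let $U$ be a set of non-hubs. A \emph{cell} in $U$ is a nonempty set $X\subseteq U$ together with a choice of links to jam. The choice consists of all links of $G$ from $X$ to $U\setminus X$ and any subset of the links from $X$ to hubs. The \emph{cost} of the cell is the number of chosen links. Its \emph{load} is $L(X)=|X|+\sum n/d_u$, summed over the unchosen links from hubs $u$ to $X$. Its \emph{value} is $|X|/L(X)\le1$.

\begin{lemma}\label{lem:cell}
Given $U$, an integer $s\ge1$, and numbers $\beta>0$ and $\Lambda\ge s$, a polynomial-time procedure either fails or returns a cell $X$ in $U$ with
\[
|X|\le4s,\qquad\mathrm{cost}(X)\le29\beta,\qquad L(X)\le15\Lambda|X|/s.
\]
It does not fail if $U$ has a cell of size $s$, cost at most $\beta$ and load at most $\Lambda$.
\end{lemma}

\begin{Proof}
Compute a Gomory--Hu tree of $G[U]$ \cite{gomory}. This is a weighted tree on $U$ in which each edge induces a minimum cut of $G[U]$ between its ends, of size equal to its weight. Contract the tree edges of weight above $\beta$, and call the resulting vertices \emph{classes}. No cut with at most $\beta$ links splits a class.

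Give a link from a hub $u$ the weight $\min\{\frac1\beta,\frac{n}{d_u\Lambda}\}$. In the cell we return, such a link will be jammed exactly when the first term attains the minimum. Let $w(X)$ be the total weight of the hub links at $X$. With $e(\cdot,\cdot)$ counting links of $G$, put $f(X)=e(X,U\setminus X)/\beta+w(X)$. Then
\begin{align}\label{eq:cell}
\mathrm{cost}(X)\le\beta f(X),\qquad L(X)\le|X|+\Lambda w(X).
\end{align}

One minimum cut computation minimizes $f(X)-3|X|/s$ over all sets $X$ that avoid the classes with more than $s$ nodes. We fail if the minimum is not negative. A cell as in the last sentence of the lemma is a union of classes and has $f\le2$, so it prevents failure. Let $X_0$ be a minimizer and $M=|X_0|/s$, so that $f(X_0)<3M$. If $M\le4$, return $X_0$.

If $M>4$, root the tree of classes, and let the mass of a class be its number of nodes in $X_0$. While the remaining mass is at least $2s$, remove a lowest subtree of remaining mass at least $2s$. Discard its top class, which has mass at most $s$. Each of its child subtrees of positive mass defines a \emph{piece}, consisting of its nodes in $X_0$. There are at most $M/2$ removals. The pieces have size below $2s$ and total size at least $(|X_0|-2s)/2\ge Ms/4$.

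The subtree of a piece $X$ is attached to the rest of the tree by its parent edge and by some number $t_X$ of edges to subtrees removed earlier. Here $\sum_Xt_X\le M/2$. Every link from $X$ to $X_0\setminus X$ crosses the cut of one of these $1+t_X$ edges. Hence $f(X)\le1+g(X)$, where
\[
g(X)=t_X+e(X,U\setminus X_0)/\beta+w(X).
\]
Since $\sum_Xg(X)\le M/2+f(X_0)\le\frac72M$, some piece has $g(X)\le14|X|/s\le28$. By (\ref{eq:cell}), we may return it.
\end{Proof}

\begin{theorem}\label{thm:alg}
For every $G$ and $\nt\ge1$, a set $F$ of at most $\nt$ links satisfying
\begin{align}
\max_{|F'|\le\nt}\Delta(F')=O\big(\Delta(F)+\sqrt n\big)
\end{align}
can be found in deterministic polynomial time.
\end{theorem}

\begin{Proof}
Fix a price $p>0$, and let $U$ initially contain all non-hubs. Run phases $\Lambda=1,2,4,\ldots$, up to the first power of two above $2n^2$, which exceeds every load. In phase $\Lambda$, as long as Lemma~\ref{lem:cell} returns a cell for some $s\le\min\{n,\Lambda\}$ with $\beta=\frac{4s}{p\Lambda}$, record that cell and delete its nodes from $U$. Such a cell has load at most $60\Lambda$ and value at least $\frac{s}{15\Lambda}$. Hence
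\begin{align}\label{eq:price}
p\cdot\mathrm{cost}(X)\le1740\cdot\mathrm{value}(X).
\end{align}

Let $F$ jam the longest initial sequence of recorded cells whose total cost is at most $\nt$. Each cell $X$ in this sequence is cut off from all other non-hubs, so $L(X)=n\,r(X)$. By (\ref{eq:cut}), the total value of the sequence is a lower bound on $\Delta(F)$.

Let $W^*=\max_{|F'|\le\nt}W(F')$. Suppose that $W^*\ge1$ and $\frac{W^*}{8\nt}\le p\le\frac{W^*}{4\nt}$. The islands of a maximizer are disjoint cells in the initial $U$, of total cost at most $2\nt$. Call an island \emph{cheap} if its value is at least $p$ times its cost. The cheap islands have total value at least $W^*/2$.

Take a cheap island $S$, and the phase with $\Lambda/2<L(S)\le\Lambda$. Suppose that $s=|S\cap U|\ge|S|/2$ at the end of this phase. Then $S\cap U$ is a cell in $U$ of load at most $\Lambda$ and cost at most $\frac{|S|}{pL(S)}\le\frac{4s}{p\Lambda}$, so the phase could not have ended. Hence at least half of the nodes of $S$ lie in recorded cells of load at most $120L(S)$. Each node of a cell contributes the reciprocal of the load to its value. The recorded cells therefore have total value at least $W^*/480$.

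If the budget does not cover all recorded cells, then (\ref{eq:price}) shows that the chosen sequence and the next cell have total value at least $p\nt/1740$. In either case, the chosen sequence has value $\Omega(W^*)-1$.

Run this procedure for every power of two $p\in[\frac1{8\nt},n]$. Also consider the placement that isolates $\iota$ nodes of smallest degree. Output the candidate with the largest of these lower bounds on its age. Then $W^*+\iota=O(\Delta(F)+1)$, including when $W^*<1$, and Theorem~\ref{thm:formula} completes the proof.
\end{Proof}

Theorem~\ref{thm:alg} is a constant-factor approximation whenever the worst-case age exceeds a sufficiently large multiple of $\sqrt n$. It gives no such guarantee below that level.

\section{Average Age of Arbitrary Networks with Jammers}

For $1\le\nt<n$, write
\begin{align}
\mu(n,\nt)=\sqrt{\frac{n}{\log(2+\sqrt n/\nt)}}.
\end{align}

\subsection{Lower Bound on the Damage}

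\begin{theorem}\label{thm:lower}
For large $n$ and $1\le\nt\le\sqrt n/4$, there are a connected planar $n$-node graph and a set $F$ of $\nt$ links with
\begin{align}
\Delta(\emptyset)=O(\log^2n),\qquad\Delta(F)=\Omega(\mu(n,\nt)).
\end{align}
For all $1\le\nt<n$, we have $\Gamma(n,\nt)\ge\nt-O(\log n)$. Consequently, $\Gamma(n,\nt)=\Omega(\nt+\mu(n,\nt))$.
\end{theorem}

\begin{Proof}
Put $h=\log(2+\sqrt n/\nt)$ and $m=\lceil\sqrt{n/h}\rceil$. A \emph{block} is a balanced binary tree on $m-1$ nodes, together with a \emph{port} adjacent to all of them. Arrange $\lfloor\frac{n}{2m}\rfloor\ge\nt$ blocks into $\nt$ balanced binary trees of blocks, of nearly equal sizes. These trees have depth $O(h)$. Join the port of each child block to the root of the binary tree inside its parent block.

The remaining nodes, at least $n/2$ of them, form one more balanced binary tree, the \emph{backbone}. Join the ports of the $\nt$ top blocks to distinct backbone nodes, and let $F$ consist of these links. The graph is planar, since it consists of planar parts joined by bridges. Ports have degree $m$, and all other degrees are at most $5$.

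Without jammers, (\ref{eq:pool}) gives age $O(\log n)$ on the backbone. The arc entering a port from above has mean length at most $5$. The shortest arc from a port into its own tree has mean length at most $2$. From there, any given node of the block is reached in mean time $O(\log n)$. So every node has age $O(h\log n)=O(\log^2n)$.

Now jam $F$, and let $x$ lie in a block. Start the backward process from that block and all its ancestor blocks, $a=O(h)$ blocks in total. Whenever a port is added, add its whole block. These changes only shorten the lifetime. With $j$ blocks present, a new block is added at rate at most $2j/m$, and termination occurs at rate $jm/n$. The mean number of blocks at time $t$ is thus at most $ae^{2t/m}$.

For $\varepsilon\le1$, the probability of termination by time $\varepsilon m$ is at most $\varepsilon e^2am^2/n=O(\varepsilon)$. A small constant $\varepsilon$ gives $\Delta_x=\Omega(m)$. The blocks contain at least $n/4$ nodes, so $\Delta(F)=\Omega(m)$.

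For the second assertion, take a balanced binary tree on $n$ nodes, whose age is $O(\log n)$ by (\ref{eq:pool}). Any $\nt$ jammers leave $\nt+1$ components, and by (\ref{eq:cut}) each contributes at least $1$ to the average age. The last assertion follows from the first when $\nt\le\sqrt n/4$, and from the second otherwise.
\end{Proof}

\subsection{Upper Bound on the Damage}

\begin{theorem}\label{thm:upper}
For every $n$-node graph, every $1\le\nt<n$ and every $F$ with $|F|\le\nt$,
\begin{align}
\Delta(F)\le\Delta(\emptyset)+\nt+O(\mu(n,\nt)).
\end{align}
\end{theorem}

\begin{Proof}
We first show that jamming one more link raises $W$ by at most $1$. Hubs do not depend on $F$. A link between a hub and an island affects one term of $W$, which stays in $(0,1]$. Any other link matters only if it splits an island $S$ into $S_1$ and $S_2$. In that case $r(S)=r(S_1)+r(S_2)$. So the old term is at least the smaller of the two new terms, and the larger one is at most $1$.

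Hence $W(F)\le W(\emptyset)+\nt$, and Theorem~\ref{thm:formula} gives
\begin{align}\label{eq:coarse}
\Delta(F)\le\Delta(\emptyset)+\nt+O(\sqrt n).
\end{align}
This proves the theorem when $\sqrt n/\nt$ is bounded. We may therefore assume that $n$ is large and that
\[
h=\frac{\log(\sqrt n/\nt)}{2060}\ge1.
\]
Then $m=\sqrt{n/h}$ satisfies (\ref{eq:range}), and $m=O(\mu(n,\nt))$.

Let $\delta_x$ be the largest jammed age $\Delta_P$ of a path $P$ in $G-F$ from $x$ to an endpoint of a jammed link. Put $\delta_x=0$ if there is no such path. The backward processes from $x$ with and without jammers have identical rates until they first contain such an endpoint. Couple them until that time. If they have not terminated, their common state then contains one of these paths. So jamming raises the age of $x$ by at most $\delta_x$.

Let $A=\{x:\delta_x>3\cdot10^5m\}$. The jammed links have at most $2\nt$ endpoints, and $\nt=\sqrt n\,2^{-2060h}$. Theorem~\ref{thm:reach} therefore gives
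\begin{align}
|A|\le2\nt\,\frac nm\,2^{1030h}=2n\sqrt h\,2^{-1030h}=O(n/h).
\end{align}

For $x\in A$, take a path attaining $\delta_x$. If it contains a hub, then $\delta_x=O(\sqrt n)$ by Theorem~\ref{thm:formula}. Otherwise $x$ lies in an island $S$ that contains an endpoint of a jammed link, and the same theorem gives $\delta_x\le\Delta_x\le n/|S|+O(\sqrt n)$. There are at most $2\nt$ such islands, so the terms $n/|S|$ sum to at most $2\nt n$. Consequently,
\begin{align}
\Delta(F)-\Delta(\emptyset)&\le O(m)+2\nt+O\Big(\frac{|A|}{n}\sqrt n\Big)\nonumber\\
&=O(m),
\end{align}
which proves the theorem.
\end{Proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} establish (\ref{eq:main}) and $\Gamma(n,\nt)=\nt+O(\sqrt n)$. They have three consequences that hold for every topology. If $\Delta(\emptyset)=\Omega(\sqrt n)$, then $O(\Delta(\emptyset))$ jammers preserve the order of the age, and $o(\Delta(\emptyset))$ jammers change it by a factor $1+o(1)$. If $\Delta(\emptyset)=o(n)$, then $\Omega(n)$ jammers are needed to drive the age to order $n$. Finally, if $\Delta(\emptyset)=\Omega(\sqrt{n/\log n})$, the order of the age survives $n^\alpha$ jammers for every fixed $\alpha<\frac12$, whereas one jammer drives the network of Theorem~\ref{thm:lower} from polylogarithmic age up to this level.

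\end{document}
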